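\documentclass[conference,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm,amssymb,mathtools,cite,enumitem}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\NS}{\mathrm{NS}}

\title{$(\alpha_D,\alpha_G)$-GANs at Any Discriminator Capacity:\\ Identifying the Real Distribution via One Output Parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For suitable $(\alpha_D,\alpha_G)$, the generator's objective in an $(\alpha_D,\alpha_G)$-GAN is known to be minimized only by the real distribution, provided that the discriminator can represent the Bayes optimal classifier. We replace this capacity assumption by one trainable scalar at the discriminator's output. For every architecture with this scalar, the generator's objective lies between two constant multiples of the discriminator's neural net divergence. The constants are optimal and depend only on $(\alpha_D,\alpha_G)$. The result covers all $\alpha_G>\max\{\alpha_D/2,\alpha_D/(1+\alpha_D)\}$, a region that strictly contains the known one, and the threshold cannot be lowered. A single neuron then identifies the real distribution on a bounded domain. Lipschitz and gradient-penalized discriminators do so with no modification. In contrast, plain sigmoid networks can make the generator strictly prefer a wrong distribution whenever $\alpha_G<\alpha_D$. We also prove a sharp counterpart for the non-saturating objective, a version for general losses, and a finite sample bound.
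\end{abstract}

\section{Introduction}
A generative adversarial network (GAN)~\cite{Goodfellow14} fits a generated distribution $P_{G_\theta}$ to a real distribution $P_r$ on a space $\cX$ with the help of a classifier $D:\cX\to[0,1]$, the discriminator. Kurri \emph{et al.}~\cite{KurriSS21} score this classifier with $\alpha$-loss~\cite{sypherd},
\[
\ell_\alpha(1,\hat y)=\ell_\alpha(0,1-\hat y)=\frac{\alpha}{\alpha-1}\Big(1-\hat y^{\frac{\alpha-1}{\alpha}}\Big),\qquad \alpha\in(0,\infty],
\]
where $\alpha=1$ and $\alpha=\infty$ are defined by continuity. This gives the value function
\begin{equation}\label{eq:V}
V_\alpha(\theta,D)=\E_{X\sim P_r}[-\ell_\alpha(1,D(X))]+\E_{X\sim P_{G_\theta}}[-\ell_\alpha(0,D(X))].
\end{equation}
In the $(\alpha_D,\alpha_G)$-GAN of Welfert \emph{et al.}~\cite{source}, the discriminator (D) maximizes $V_{\alpha_D}$. The generator (G) minimizes either $V_{\alpha_G}$ or the non-saturating (NS) objective $V^{\NS}_{\alpha_G}=\E_{X\sim P_{G_\theta}}[\ell_{\alpha_G}(1,D(X))]$. Their main result~\cite[Theorem~1]{source} takes D to be the Bayes discriminator $p_r^{\alpha_D}/(p_r^{\alpha_D}+p_{G_\theta}^{\alpha_D})$. It shows that $V_{\alpha_G}$ is then an $f$-divergence plus a constant, and is minimized iff $P_{G_\theta}=P_r$, when
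\begin{equation}\label{eq:old}
\Big(\alpha_D\le1,\ \alpha_G>\frac{\alpha_D}{1+\alpha_D}\Big)\quad\text{or}\quad\Big(\alpha_D>1,\ \frac{\alpha_D}{2}<\alpha_G\le\alpha_D\Big).
\end{equation}
They reach the same conclusion for the NS objective when $1/\alpha_D+1/\alpha_G>1$~\cite[Theorem~2]{source}. The later extensions to other losses~\cite{journal,veiner} also evaluate G's objective at the Bayes discriminator, as do the earlier analyses in~\cite{poole,shannon}.

A network of fixed size can rarely represent that discriminator. For zero-sum GANs the consequences are well understood: G minimizes a supremum over the available discriminators, and this supremum is a weaker divergence that compares generalized moments~\cite{arora,liu,zhang,farnia,kurri22}. With two objectives, G evaluates one function at the maximizer of another, and it is not clear that $P_r$ is a minimizer at all. The estimation error studied in~\cite{source,journal} does not address this question, since it compares G's objective with its infimum, wherever that infimum lies.

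The closest work that avoids Bayes optimality relies on calibration. Nock and Guillame-Bert~\cite{nock} analyze adversarial training with calibrated discriminators, such as decision trees. B\l{}asiok \emph{et al.}~\cite{blasiok} show that a predictor is nearly calibrated if no Lipschitz post-processing improves it much. We borrow their idea of using optimality under post-processing. However, calibration imposes one condition for each value of the output, and we show that G needs only a single inequality. Fitting one scalar after a trained model is familiar from temperature scaling~\cite{guo}. Choosing the scalar so that its first-order condition is the one needed afterwards is the idea behind targeted maximum likelihood~\cite{tmle}. Our contributions are as follows.
\begin{itemize}[leftmargin=*]
\item We give an explicit one-parameter map that shrinks D's output towards $1/2$. For every discriminator class closed under this map, we bound G's objective above and below by optimal multiples of D's divergence. This extends~\cite[Theorem~1]{source} from the class of all discriminators to all such classes, and from~\eqref{eq:old} to the largest possible region (Theorem~\ref{thm:sat}).
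\item For the NS objective, we prove a lower bound at any capacity, with an optimal constant, whenever $2/\alpha_D+1/\alpha_G>1$ (Theorem~\ref{thm:ns}).
\item We show that some condition on the class is needed. For the sigmoid networks of~\cite{source}, $P_r$ is always a minimizer iff $\alpha_G\ge\alpha_D$ (Theorem~\ref{thm:plain}).
\item We show that one output parameter also suffices for general smooth losses (Theorem~\ref{thm:general}), and we bound the divergence between $P_r$ and a generator trained on finitely many samples (Theorem~\ref{thm:est}).
\end{itemize}

\section{Main Results}
\subsection{$(\alpha_D,\alpha_G)$-GAN with a Restricted Discriminator}
Throughout, $\alpha_D\in(0,\infty)$ and $\alpha_G\in(0,\infty]$. We write $P=P_r$ and $Q=P_{G_\theta}$. These are arbitrary probability measures, so they may be empirical or mutually singular. Let
\[
\beta=\frac1{\alpha_D},\qquad s=1-\beta,\qquad r=1-\frac1{\alpha_G},\qquad q=\max\{s-1,\,2s-1\}.
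\]
Then $r\ge q$ is equivalent to
\[
\alpha_G\ge\alpha^*\coloneqq\max\Big\{\frac{\alpha_D}{2},\frac{\alpha_D}{1+\alpha_D}\Big\}.
\]
We represent a discriminator by the measurable function $h=2D-1:\cX\to[-1,1]$. For $p\in\mathbb R$, let $g_p(t)=((1+t)^p-1)/p$, with $g_0(t)=\log(1+t)$ and $g_p(-1)=-\infty$ for $p\le0$. Define
\begin{equation}\label{eq:A}
A_p(h)=\E_P[g_p(h)]+\E_Q[g_p(-h)],\qquad A^{\NS}_r(h)=-\E_Q[g_r(h)].
\end{equation}
For $p=1-1/\alpha$, we have $V_\alpha(\theta,D)=V_\alpha(\theta,1/2)+2^{-p}A_p(h)$, and the first term does not depend on $\theta$. The NS objective is related to $A_r^{\NS}$ in the same way. Thus D maximizes $A_s$, and G minimizes $A_r$ or $A^{\NS}_r$.

For a class $\cH$ containing the zero function, D's (neural net) divergence is
\[
d_\cH(P,Q)=\sup_{h\in\cH}A_s(h)\ge0 .
\]
A maximizer $h^*$ is called a \emph{best response}. Our statements about best responses apply whenever one exists, and to every choice of it. If $Q=P$, then $h^*=0$ almost surely, because $g_s(t)+g_s(-t)<0$ for $t\ne0$. Both of G's objectives therefore equal $0$ at $Q=P$, and the question is whether they are positive elsewhere.

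We define the \emph{shrinkage map} with parameter $c\in[0,1]$ by
\begin{equation}\label{eq:S}
S_c(t)=\frac{ct}{\sqrt{1-\kappa(1-c^2)t^2}},\qquad \kappa=\frac{\max\{\alpha_D-1,0\}}{6\alpha_D^2}\le\frac1{24}.
\end{equation}
It does not depend on $\alpha_G$. For $\alpha_D\le1$, it simply replaces $D$ by $cD+(1-c)/2$. With $\chi(t)=t/\sqrt{1-\kappa t^2}$, we have $\chi(S_c(t))=c\chi(t)$, and hence $S_c\circ S_{c'}=S_{cc'}$. We write $S_ch$ for $S_c\circ h$.

A nonempty class $\cH$ is \emph{closed under shrinkage} if $S_ch\in\cH$ for all $h\in\cH$ and $c\in[0,1]$. The class of all discriminators has this property. Any architecture acquires it once $c$ is added as a trainable parameter. For such a class, let
\[
\gamma_\cH(P,Q)=\sup_{h\in\cH}\big(\E_P[\chi(h)]-\E_Q[\chi(h)]\big),
\]
and call $\cH$ \emph{separating} if $\gamma_\cH(P,Q)>0$ whenever $P\neq Q$.

Our bounds need much less than a best response. We say that $h$ is \emph{tuned} if $A_s(S_ch)\le A_s(h)$ for all $c\in[0,1]$. For any $h$, the function $c\mapsto A_s(S_ch)$ is concave and has a maximizer $c^*$ (Appendix~\ref{app:sat}), and $S_{c^*}h$ is tuned. So a one-dimensional search turns any discriminator into a tuned one.

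To state the constants, define for $t\in(-1,1]$
\[
\xi(t)=\frac{t-\kappa t^3}{(1+t)^{\beta}},\qquad R(t)=\frac{g_r(t)-\xi(t)}{g_s(t)-\xi(t)}\quad(t\ne0),
\]
and let
\begin{equation}\label{eq:const}
\lambda=\min\{1,\inf R\},\qquad \Lambda=\max\{1,\sup R\},\qquad \mu=\frac{g_r(1)-g_q(1)}{g_s(1)-g_q(1)}.
\end{equation}
Both denominators are positive (Appendix~\ref{app:sat}).

\begin{theorem}\label{thm:sat}
Let $\alpha_G\ge\alpha^*$ and $(\alpha_D,\alpha_G)\ne(1,1/2)$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For all $P,Q$ and every tuned $h$,
\begin{equation}\label{eq:sandwich}
\lambda A_s(h)\le A_r(h)\le\Lambda A_s(h).
\end{equation}
Neither constant can be improved. Moreover, $\min\{1,\mu\}\le\lambda\le\Lambda\le\max\{1,\mu\}$. In particular $\lambda\ge0$, and $\lambda>0$ if $\alpha_G>\alpha^*$.
\item If $\cH$ is closed under shrinkage, then every best response satisfies
\begin{equation}\label{eq:main}
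\lambda\, d_\cH(P,Q)\le A_r(h^*)\le\Lambda\, d_\cH(P,Q),
\end{equation}
and $A_r(h^*)=0$ iff $\gamma_\cH(P,Q)=0$. If $\cH$ is also separating, then G's objective is minimized iff $Q=P$.
\end{enumerate}
For every other pair $(\alpha_D,\alpha_G)$, the last conclusion fails, even for the class of all discriminators on two points.
\end{theorem}
\begin{proof}[Proof sketch]\let\qed\relax
The first-order condition in $c$ gives $\E_P[\xi(h)]+\E_Q[\xi(-h)]\ge0$. The constant $\kappa$ is chosen so that $\xi\le g_q$ on all of $(-1,1]$. We then bound $g_r$ pointwise by combinations of $g_s$ and $\xi$, and take expectations. The full proof is in Appendix~\ref{app:sat}.
\end{proof}

For the class of all discriminators, $2^{-r}A_r(h^*)$ is the divergence $D_{f_{\alpha_D,\alpha_G}}(P\|Q)$ of~\cite{source}. Part (b) thus recovers their characterization of the minimizer, without the restriction $\alpha_G\le\alpha_D$ in~\eqref{eq:old}. It also applies to far smaller classes. In what follows, we write $D=\sigma(f)$ for the sigmoid $\sigma$ and a logit $f$, so that $h=\tanh(f/2)$.

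\begin{corollary}\label{cor}
Let $\alpha_G>\alpha^*$ and let $\cX\subset\mathbb R^d$ be bounded. In each setting below, every optimal discriminator $h^*$ satisfies $A_r(h^*)\ge0$, with equality iff $Q=P$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item The class $\cH$ is closed under shrinkage and, for some $\eta>0$, contains the single neurons with logits $w^{\mathsf T}x+w_0$, where $\|w\|_2,|w_0|\le\eta$.
\item The class $\cH$ consists of all discriminators with an $L$-Lipschitz logit, where $L>0$. In this case,
\[
C^{-1}W_1(P,Q)^2\le A_r(h^*)\le C\,W_1(P,Q),
\]
where $W_1$ is the Wasserstein distance and $C$ depends only on $\alpha_D$, $\alpha_G$, $L$ and the diameter of $\cX$.
\item D maximizes $A_s(\tanh(f/2))-\tau\E_\nu\|\nabla f\|_2^2$ over $f\in C^1(\mathbb R^d)$, where $\tau>0$ and the probability measure $\nu$ may depend on $P$ and $Q$.
\end{enumerate}
\end{corollary}
Settings (ii) and (iii) involve no added parameter, because shrinkage never increases the slope of the logit. See Appendix~\ref{app:cor} for the proof.

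We turn to the NS objective, which treats $P$ and $Q$ differently and calls for a different map. Suppose that $r<2\beta$. Let $\vartheta=1$ if $r\le\beta$ and $\vartheta=2\beta/r-1$ otherwise, and put $b=g_s(1)/\vartheta$. For $c\ge1$, define $N_c:[-1,1]\to[-1,1]$ by
\begin{equation}\label{eq:N}
g_s(N_c(t))=\max\big\{g_s(-1),\ b-c\,(b-g_s(t))\big\}.
\end{equation}
Again $N_c\circ N_{c'}=N_{cc'}$, so one added parameter closes any class under these maps. For $\alpha_D=1$, the map replaces $D$ by $D^c$.

\begin{theorem}\label{thm:ns}
Let $2/\alpha_D+1/\alpha_G>1$, that is, $r<2\beta$. If $\cH$ contains $0$ and is closed under $N_c$ for all $c\ge1$, then every best response satisfies
\begin{equation}\label{eq:ns}
A^{\NS}_r(h^*)\ge\frac{\alpha_D\,\vartheta}{2g_s(1)}\,d_\cH(P,Q).
\end{equation}
If $\cH$ also contains a separating class that is closed under shrinkage, then the NS objective is minimized iff $Q=P$.

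Even for the class of all discriminators, the constant in~\eqref{eq:ns} is optimal, no positive constant is valid if $r=2\beta$, and $A_r^{\NS}(h^*)$ can be negative if $r>2\beta$.
\end{theorem}
The proof is in Appendix~\ref{app:ns}. The region of~\cite[Theorem~2]{source} is $r<\beta$, on which $\vartheta=1$.

\subsection{Plain Sigmoid Networks}\label{sec:plain}
A network can already shrink its output by scaling its last linear layer, so it is natural to ask whether~\eqref{eq:S} is needed. We use the model of~\cite{source}. On $\cX=\{x:\|x\|_2\le B_x\}$, the logit is
\begin{equation}\label{eq:net}
f_\omega(x)=\mathbf w_k^{\mathsf T}\varsigma_{k-1}(\mathbf W_{k-1}\cdots\varsigma_1(\mathbf W_1x)),\qquad \|\mathbf W_i\|_F\le M_i,\quad\|\mathbf w_k\|_2\le M_k,
\end{equation}
where each $\varsigma_i$ acts entrywise and is $R_i$-Lipschitz and positively homogeneous.

\begin{theorem}\label{thm:plain}
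Let $\cH=\{\tanh(f_\omega/2)\}$ with $f_\omega$ as in~\eqref{eq:net}. If $\alpha_G\ge\alpha_D$, then $A_r(h^*)\ge d_\cH(P,Q)\ge0$ for all $P,Q$. If $\alpha_G<\alpha_D$, there is a constant $B_0=B_0(\alpha_D,\alpha_G)$ with the following property. For every such architecture with $\max_{\omega,x}f_\omega(x)\ge B_0$, there are finitely supported $P\ne Q$ such that $A_r(h^*)<0$ for every best response.
\end{theorem}
\begin{proof}[Proof sketch]\let\qed\relax
On a ray through the origin, the network is a single neuron. We place a small mass far out on the ray, where D accepts a confident error. G's loss gives that error more weight than D's loss does. Appendix~\ref{app:plain} has the details.
\end{proof}
For these networks, G can therefore strictly prefer a wrong distribution at every point of~\eqref{eq:old} below the diagonal, whatever the depth and width. By Theorem~\ref{thm:sat}, adding the parameter $c$ rules this out.

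\subsection{General Losses}
The existence of a suitable output parameter is not special to $\alpha$-loss. Let discriminators take values in an open interval $I$ containing $0$, and consider
\[
A(h)=\E_P[a_1(h)]+\E_Q[a_0(h)],\qquad W(h)=\E_P[b_1(h)]+\E_Q[b_0(h)].
\]
We assume that $b_0,b_1$ are continuous, that $a_0,a_1\in C^1(I)$ with $a_1'>0>a_0'$, and that $u=-a_0'/a_1'$ is strictly increasing with $u(0)=1$. Here $A$ is D's objective. The functional $W$ can be G's objective, or G's objective minus a multiple of $A$.

\begin{theorem}\label{thm:general}
The following are equivalent.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $W(h^*)\ge0$ whenever $\cX$ has two points and $h^*$ maximizes $A$ over all discriminators.
\item There is a continuous $\psi:I\to\mathbb R$ such that $W(h)\ge0$ for all $\cX,P,Q$ and every $h$ that takes values in a compact subset of $I$ and satisfies $A(h-\epsilon\psi(h))\le A(h)$ for all small $\epsilon>0$.
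\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:general}. Unlike $S_c$, the map obtained here depends on both objectives and need not preserve Lipschitz constraints.

\subsection{Estimation Error}
Since Theorem~\ref{thm:sat} applies to empirical measures, it also removes the assumption of unlimited samples. Let $\cH=\{S_c\tanh(f_\omega/2):c\in[0,1]\}$, with $f_\omega$ ranging over~\eqref{eq:net}. Let $G_\theta$ be an $l$-layer vector-valued network of the same kind, with noise satisfying $\|Z\|_2\le B_z$. Put $U_\omega=M_k\prod_{i<k}M_iR_i$, let $U_\theta$ be the corresponding product for G, and let $B=U_\omega\max\{B_x,U_\theta B_z\}$.

Let $\hat P_r$ and $\hat P_{G_\theta}$ be the empirical measures formed from $n$ i.i.d.\ real samples and $m$ i.i.d.\ noise samples. Denote by $\hat J(\theta)$ the value of $A_r$ at a best response, with both computed for $(\hat P_r,\hat P_{G_\theta})$.

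\begin{theorem}\label{thm:est}
Let $\alpha_G>\alpha^*$, $\eta\ge0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every $\hat\theta$ with $\hat J(\hat\theta)\le\inf_\theta\hat J(\theta)+\eta$ satisfies
\[
d_\cH(P_r,P_{G_{\hat\theta}})\le\frac\Lambda\lambda\inf_\theta d_\cH(P_r,P_{G_\theta})+\Big(1+\frac\Lambda\lambda\Big)\varepsilon+\frac\eta\lambda,
\]
where
\[
\varepsilon=B\Big(\frac{1+e^B}{2}\Big)^{\beta}\Big(5\sqrt{k+l}+\sqrt{2\log(4/\delta)}\Big)\Big(\frac1{\sqrt n}+\frac1{\sqrt m}\Big).
\]
\end{theorem}
The proof, in Appendix~\ref{app:est}, combines~\eqref{eq:main} with a uniform deviation bound of the kind used in~\cite{ji,kurri22}. The quantity bounded here is a divergence from $P_r$. The quantity considered in~\cite[Theorem~3]{source} is the excess of G's objective over its infimum, which by Theorem~\ref{thm:plain} need not be attained at $P_r$.

\section{Illustration of Results}
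We work out an example for $(\alpha_D,\alpha_G)=(1,2/3)$, which lies inside~\eqref{eq:old}. Here $s=0$, $r=-1/2$ and $\xi=g_{-1}$. Hence $\Lambda=1$ and
\[
\lambda=\mu=\frac{3/2-\sqrt2}{\log2-1/2}\approx0.444 .
\]
Let $P$ put mass $12/13$ at $\log2$ and mass $1/13$ at $-4\log2$, and let $Q$ be its reflection about $0$.

\subsection{A Plain Neuron}
Let $D(x)=\sigma(wx)$ with $|w|\le1$. D's objective is strictly concave in $w$. Its derivative at $w=1$ is a positive multiple of $4-64/17>0$, so $w^*=1$. Then
\[
A_r(h^*)=\tfrac4{13}\Big(13-6\sqrt3-\sqrt{17/2}\Big)\approx-0.095 .
\]
Thus G prefers $Q$ to $P$, although their supports are disjoint and D has accuracy $12/13$.

\subsection{The Same Neuron with Shrinkage}
Now let $h(x)=c\tanh(wx/2)$. D maximizes $12\log(1+ct_1)+\log(1-ct_2)$, where $t_1=\tanh y$, $t_2=\tanh4y$ and $y=(w\log2)/2$. For $w\le0$, this is at most $c(12t_1-t_2)\le0$. For $w>0$, the ratio $t_2/t_1$ decreases in $w$, so it is best to take $w=1$ and adjust $c$. Then $t_1=1/3$, $t_2=15/17$ and $c^*=53/65$. We obtain $d_\cH(P,Q)\approx0.248$ and
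\[
A_r(h^*)=\tfrac4{13}\Big(13-12\sqrt{195/248}-\sqrt{221/62}\Big)\approx0.145 .
\]
G now prefers $P$, and the ratio $A_r(h^*)/d_\cH(P,Q)\approx0.58$ lies in $[\lambda,\Lambda]$.

\section{Concluding Remarks}
The guarantee that an $(\alpha_D,\alpha_G)$-GAN is minimized by the real distribution does not require a Bayes optimal discriminator. It follows from optimality in one suitably chosen direction, and scaling the logit is in general not such a direction. Like the theorems they extend, our results describe G's objective after D has responded, and make no claim about the convergence of alternating gradient updates. Whether the added parameter improves training on image data remains to be tested.

\appendices
\section{Proof of Theorem~\ref{thm:sat}}\label{app:sat}
For $t>-1$ and $z=\log(1+t)$, we have $g_p(t)=\int_0^ze^{pv}\,dv$. Hence $g_p(t)$ is strictly increasing in $p$ when $t\ne0$. We first establish five claims.

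\smallskip\noindent\textbf{Claim 1:} If $p_0<p_1<p_2$, then $(g_{p_1}-g_{p_0})/(g_{p_2}-g_{p_0})$ takes values in $(0,1)$ and is nonincreasing on $(-1,1]\setminus\{0\}$.
\begin{proof}
The ratio is the average of
\[
\phi(v)=\frac{e^{(p_1-p_0)v}-1}{e^{(p_2-p_0)v}-1}
\]
over $v$ between $0$ and $z$, with weight $|e^{p_2v}-e^{p_0v}|$. The number $\phi(v)$ is the slope of the chord of the concave function $y\mapsto y^{(p_1-p_0)/(p_2-p_0)}$ between $1$ and $e^{(p_2-p_0)v}$. So $\phi$ is decreasing, and its average is nonincreasing in $z$. The range follows from the monotonicity of $g_p$ in $p$.
\end{proof}

\noindent\textbf{Claim 2:} $\xi(t)\le g_q(t)$ on $(-1,1]$. The inequality is strict if $t\neq0$ and $\alpha_D\ne1$.
\begin{proof}
Let $\rho(t)=(1+t)^\beta g_q(t)$. We must compare $\rho(t)$ with $t-\kappa t^3$.

\noindent\textbf{Case 1:} $\alpha_D\le1$. Here $q=-\beta$, $\kappa=0$ and $\beta\ge1$. Thus $\rho(t)=g_\beta(t)\ge g_1(t)=t$, strictly if $\beta>1$ and $t\ne0$.

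\noindent\textbf{Case 2:} $\alpha_D>1$. Here $0<\beta<1$, $q=2s-1$ and $\kappa=s\beta/6$. For $q\ne0$, we have $\rho(t)=((1+t)^s-(1+t)^{1-s})/q$. Differentiating gives
\[
\rho(0)=0,\qquad\rho'(0)=1,\qquad\rho''(0)=0,\qquad\rho'''(0)=-s\beta=-6\kappa,
\]
and
\begin{align*}
\rho^{(4)}(t)&=\frac{s\beta}{(1+t)^{s+3}}\cdot\frac{(1+s)(2+s)-(2-s)(3-s)(1+t)^q}{q}\\
&=\frac{s\beta}{(1+t)^{s+3}}\Big[4-(1+\beta)(2+\beta)g_q(t)\Big].
\end{align*}
The values at $0$ and the last expression remain valid for $q=0$ by continuity. The quantity $g_q(1)=\int_1^2y^{-2\beta}dy$ is convex in $\beta$, and equals $1$ at $\beta=0$ and $1/2$ at $\beta=1$. Therefore $g_q(t)\le g_q(1)\le1-\beta/2$, and
\[
(1+\beta)(2+\beta)g_q(t)\le\tfrac12(1+\beta)(4-\beta^2)<4.
\]
So $\rho^{(4)}>0$ on $(-1,1]$, and Taylor's theorem gives $\rho(t)>t-\kappa t^3$ for $t\neq0$.
\end{proof}
Since $q<s$, it follows that the denominators of $R$ and $\mu$ are positive.

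\smallskip\noindent\textbf{Claim 3:} The function $K=g_s\circ\chi^{-1}$ is concave on $[-\chi(1),\chi(1)]$, with $K(0)=0$ and $K'(0)=1$.
\begin{proof}
Since $\chi'(t)=(1-\kappa t^2)^{-3/2}$, we have
\begin{equation}\label{eq:Kprime}
K'(\chi(t))=(1+t)^{-\beta}(1-\kappa t^2)^{3/2}.
\end{equation}
The logarithmic derivative of the right side is $-\beta/(1+t)-3\kappa t/(1-\kappa t^2)$. This is negative for $t\ge0$. For $t<0$ it is at most $-\beta+3\kappa/(1-\kappa)$, which is negative because $\kappa\le\beta/6$ and $\kappa\le1/24$.
\end{proof}

For a given $h$, let $T$ equal $h(X)$ with $X\sim P$, or $-h(X)$ with $X\sim Q$, each with probability $1/2$. As $S_c$ is odd,
\[
A_p(h)=2\E[g_p(T)],\qquad A_s(S_ch)=2\E[K(c\chi(T))].
\]
By Claim 3, the second expression is concave in $c$. It is upper semicontinuous by Fatou's lemma, since $K\le1$. Hence it attains its maximum on $[0,1]$.

\smallskip\noindent\textbf{Claim 4:} If $h$ is tuned, then $T>-1$ almost surely, $g_s(T)$ and $\xi(T)$ are integrable, and $\E[\xi(T)]\ge0$.
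\begin{proof}
Taking $c=0$ gives $\E[g_s(T)]\ge0$. Since $g_s\le1$, the variable $g_s(T)$ is integrable. For $c\in[0,1)$, let
\[
\Delta_c=\frac{K(\chi(T))-K(c\chi(T))}{1-c}.
\]
Since $h$ is tuned, $\E[\Delta_c]\ge0$. By concavity, $\Delta_c$ is nonincreasing in $c$, so $\Delta_c\le\Delta_0=g_s(T)\le1$. By~\eqref{eq:Kprime}, as $c\uparrow1$ it converges to $\chi(T)K'(\chi(T))=\xi(T)$ on $\{T>-1\}$, and to $-\infty$ on $\{T=-1\}$. The claim follows by monotone convergence.
\end{proof}

\noindent\textbf{Claim 5:} There is a constant $C_0$, depending only on $\alpha_D$, such that every class closed under shrinkage satisfies
\[
\gamma_\cH(P,Q)^2/(8C_0)\le d_\cH(P,Q)\le\gamma_\cH(P,Q).
\]
\begin{proof}
The upper bound follows from $K(y)\le y$. Since $K$ is smooth on $[-\chi(1)/2,\chi(1)/2]$, there is $C_0\ge\chi(1)$ such that $K(cy)\ge cy-C_0c^2$ for $|y|\le\chi(1)$ and $0\le c\le1/2$. Let $h\in\cH$ have $a=\E_P[\chi(h)]-\E_Q[\chi(h)]>0$. Then $c=a/(4C_0)\le1/2$, and $A_s(S_ch)\ge ca-2C_0c^2=a^2/(8C_0)$.
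\end{proof}

\noindent\textbf{Part (a): the bounds.} Let $R_0=(g_r-g_q)/(g_s-g_q)$, so that $R_0(1)=\mu$. We check that $R_0$ lies between $1$ and $\mu$. For $q<r<s$, this is Claim 1. For $r>s$, it is Claim 1 applied to $1/R_0$. For $r\in\{q,s\}$, the function $R_0$ is constant.

By Claim 2, $R$ is obtained from $R_0$ by adding $g_q-\xi\ge0$ to both numerator and denominator. So $R$ lies between $1$ and $R_0$, which proves the stated bounds on $\lambda$ and $\Lambda$. Note that $\mu\ge0$, with $\mu>0$ iff $r>q$.

By the definition of $\lambda$ and $\Lambda$, on $(-1,1]$ we have
\[
\lambda g_s+(1-\lambda)\xi\le g_r\le\Lambda g_s-(\Lambda-1)\xi .
\]
Evaluating at $T$, taking expectations and using Claim 4 gives~\eqref{eq:sandwich}.

\smallskip\noindent\textbf{Part (a): optimality.} Any finitely supported $T$ in $(-1,1]$ arises from $\cX=[-1,1]$ and $h(x)=x$, with $P$ the law of $T$ and $Q$ the law of $-T$. By concavity in $c$, this $h$ is tuned if $\E[\xi(T)]\ge0$.

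If $T$ is a positive constant tending to $0$, then $A_r(h)/A_s(h)\to1$. Next fix $t\ne0$. Let $T=t$ with probability $\epsilon$ and $T=t_\epsilon$ otherwise, where $t_\epsilon$ is chosen so that $\E[\xi(T)]=0$. Since $\xi(0)=0$ and $\xi'(0)=1$, this is possible for small $\epsilon$, with $t_\epsilon=-\epsilon\xi(t)+O(\epsilon^2)$. Then
\[
\E[g_p(T)]=\epsilon\big(g_p(t)-\xi(t)\big)+O(\epsilon^2),
\]
so $A_r(h)/A_s(h)\to R(t)$. Hence neither constant can be improved.

\smallskip\noindent\textbf{Part (b).} A best response is tuned and satisfies $A_s(h^*)=d_\cH(P,Q)$, which gives~\eqref{eq:main}. By Claim 5, $d_\cH(P,Q)=0$ iff $\gamma_\cH(P,Q)=0$, and in that case $A_r(h^*)=0$.

Conversely, suppose that $A_r(h^*)=0$. If $r>q$, then $\lambda>0$ and so $d_\cH(P,Q)=0$. If $r=q$, then $\alpha_D\ne1$ by assumption, and Claim 4 gives $\E[g_q(T)-\xi(T)]\le0$. The strict inequality in Claim 2 forces $T=0$ almost surely, so again $d_\cH(P,Q)=0$.

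\smallskip\noindent\textbf{The remaining pairs.} Fix $t\in(0,1)$. On two points, let $P$ be proportional to $((1+t)^\beta,(1-t)^\beta)$, and let $Q$ be $P$ with its entries swapped. The function $h^*=(t,-t)$ is a stationary point of the strictly concave function $A_s$, so it is the unique best response. The value $A_r(h^*)$ is a positive multiple of
\[
(1+t)^\beta g_r(t)+(1-t)^\beta g_r(-t).
\]
As $t\to0$, this equals $(r-2s+1)t^2+O(t^4)$, which is negative if $r<2s-1$. As $t\to1$, it tends to $-\infty$ if $r<-\beta=s-1$. These two cases cover $r<q$. For $(\alpha_D,\alpha_G)=(1,1/2)$, the expression is identically zero although $P\ne Q$. \hfill$\square$

\section{Proof of Corollary~\ref{cor}}\label{app:cor}
Let $\varphi(z)=\chi(\tanh(z/2))$. This function is odd, bounded and real analytic, and $0<\varphi'\le\frac12(1-\kappa)^{-3/2}\le1$.

\smallskip\noindent\textbf{Setting (i).} We show that $\cH$ is separating, using the classical argument for nonpolynomial activations~\cite{leshno,zhang}. Suppose that $\gamma_\cH(P,Q)=0$. Since $\varphi$ is odd,
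\[
\int\varphi(w^{\mathsf T}x+w_0)\,d(P-Q)(x)=0\qquad\text{for all }\|w\|_2,|w_0|\le\eta .
\]
Differentiating in $w$ at $0$ gives $\varphi^{(|j|)}(w_0)\int x^j\,d(P-Q)=0$ for every multi-index $j$. As $\varphi$ is analytic and not a polynomial, none of its derivatives vanishes on an interval. So all moments of $P$ and $Q$ agree, and $P=Q$ because $\cX$ is bounded. Theorem~\ref{thm:sat}(b) applies.

\smallskip\noindent\textbf{Setting (ii).} We have $S_c'(t)=c\,(1-\kappa(1-c^2)t^2)^{-3/2}$. By Bernoulli's inequality,
\[
(1-\kappa(1-c^2)t^2)^3\ge1-3\kappa(1-c^2)\ge c^2 .
\]
So $0\le S_c'\le1$ and $|S_c(t)|\le|t|$. On logits, shrinkage acts by the smooth map $z\mapsto2\operatorname{artanh}S_c(t)$, where $t=\tanh(z/2)$. Its derivative is
\begin{equation}\label{eq:contract}
S_c'(t)\,\frac{1-t^2}{1-S_c(t)^2}\in[0,1].
\end{equation}
Hence $\cH$ is closed under shrinkage.

By Kantorovich--Rubinstein duality, $\gamma_\cH\le LW_1$. For the reverse bound, let $\phi$ be $1$-Lipschitz and vanish at some point of $\cX$. Since $\varphi^{-1}$ is Lipschitz on $[-1/2,1/2]$, the logit $\varphi^{-1}(\epsilon\phi)$ is well defined and $L$-Lipschitz for some $\epsilon>0$ depending only on $\alpha_D$, $L$ and the diameter of $\cX$. Thus $\gamma_\cH\ge\epsilon W_1$. Claim 5 and~\eqref{eq:main} give the result.

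\smallskip\noindent\textbf{Setting (iii).} Comparison with $f=0$ shows that a maximizer has a finite penalty. By~\eqref{eq:contract}, shrinkage does not increase the penalty. So $h^*$ is tuned, and~\eqref{eq:sandwich} holds. If $P=Q$, then $A_s(h^*)=0$ and hence $A_r(h^*)=0$. If $P\ne Q$, choose a smooth compactly supported $\phi$ with $\E_P[\phi]>\E_Q[\phi]$. The penalized value of $\epsilon\phi$ is $\frac\epsilon2(\E_P[\phi]-\E_Q[\phi])+O(\epsilon^2)$, which is positive for small $\epsilon>0$. Therefore $A_s(h^*)>0$, and $A_r(h^*)\ge\lambda A_s(h^*)>0$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:ns}}\label{app:ns}
For $|t|<1$, define
\[
u(t)=\Big(\frac{1+t}{1-t}\Big)^\beta,\qquad J(t)=u(t)g_s(t)+g_s(-t),\qquad F_p(t)=u(t)-1-2\beta g_p(t).
\]

\noindent\textbf{Claim 6:} $J\le g_s(1)F_\beta$ on $(-1,1)$.
\begin{proof}
By continuity in $s$, we may assume that $s\ne0$. Put $x=(1+t)^\beta$, $y=(1-t)^\beta$ and $M=2^\beta$. Then
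\[
yJ=\frac{2-x-y}{s},\qquad yF_\beta=x+y-2xy,\qquad g_s(1)=\frac{2/M-1}{s}.
\]
Expanding gives
\begin{equation}\label{eq:factor}
g_s(1)F_\beta-J=\frac{2x}{sM^2}\Big[(M-1)^2-\Big(\frac Mx-1\Big)\Big(\frac My-1\Big)\Big].
\end{equation}
Let $e^z=(1+t)/(1-t)$ and $\Psi(z)=\log((1+e^z)^\beta-1)$. The bracket equals $e^{2\Psi(0)}-e^{\Psi(z)+\Psi(-z)}$. With $v=e^z$, we have $\Psi'>0$ and
\[
\frac{\beta}{\Psi'(z)}=1-s\,\frac{g_s(v)}{v}.
\]
Since $g_s$ is concave on $(-1,\infty)$ and vanishes at $0$, the ratio $g_s(v)/v$ is decreasing. So $\Psi$ is concave if $s>0$ and convex if $s<0$. The bracket is therefore nonnegative in the first case and nonpositive in the second. In both cases,~\eqref{eq:factor} is nonnegative.
\end{proof}

\noindent\textbf{Claim 7:} $J\le bF_r$ on $(-1,1)$.
\begin{proof}
By Claim 6, it suffices to show that $F_r\ge\vartheta F_\beta$. If $r\le\beta$, this follows from $g_r\le g_\beta$. If $\beta<r<2\beta$, Claim 1 bounds $(g_r-g_\beta)/(g_{2\beta}-g_\beta)$ from above by its limit at $t=-1$, which is $2-2\beta/r=1-\vartheta$. Hence $F_r\ge\vartheta F_\beta+(1-\vartheta)F_{2\beta}$. Finally, $F_{2\beta}(t)=u(t)(1-(1-t^2)^\beta)\ge0$.
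\end{proof}

\noindent\textbf{The bound.} Let $h$ be a best response. Since $A_s(h)\ge0$, both expectations in $A_s(h)$ are finite. In particular, $Q(h=1)=0$ if $s\le0$. For $c>1$, optimality and~\eqref{eq:N} give
\begin{equation}\label{eq:nsopt}
\E_Q\Big[\frac{g_s(-N_c(h))-g_s(-h)}{c-1}\Big]\le\E_P\Big[\frac{g_s(h)-g_s(N_c(h))}{c-1}\Big]\le b-\E_P[g_s(h)].
\end{equation}
The integrand on the left is nonnegative because $N_c(t)\le t$. Where $h=t\in(-1,1)$, it converges as $c\downarrow1$ to
\[
w(t)=u(t)\,(b-g_s(t)).
\]
At the endpoints, it converges to the corresponding limit of $w$, as we now check. At $t=-1$, both are $0$. The point $t=1$ matters only if $s>0$. There both are $0$ if $\vartheta=1$, since $N_c(1)=1$ and $\beta<1$, and both are $+\infty$ if $\vartheta<1$.

Extend $w$ to the endpoints by these limits. Fatou's lemma in~\eqref{eq:nsopt} yields $\E_P[g_s(h)]\le b-\E_Q[w(h)]$. By Claim 7,
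\[
b-w(t)+g_s(-t)=J(t)-b\,(u(t)-1)\le-2\beta b\,g_r(t),
\]
and the inequality between the outer terms extends to the relevant endpoints by taking limits. Therefore
\[
d_\cH(P,Q)=A_s(h)\le\E_Q[b-w(h)+g_s(-h)]\le2\beta b\,A_r^{\NS}(h),
\]
which is~\eqref{eq:ns}. If $\cH$ contains a separating class that is closed under shrinkage, Claim 5 gives $d_\cH(P,Q)>0$ for $P\ne Q$. The NS objective is then positive for $Q\ne P$ and zero for $Q=P$.

\smallskip\noindent\textbf{Optimality.} Consider all discriminators on two points. Let $t_\epsilon$ solve $u(t_\epsilon)=1-\epsilon$, so that $t_\epsilon=-\alpha_D\epsilon/2+O(\epsilon^2)$. For $P=(1-\epsilon,\epsilon)$ and $Q=(1,0)$, the best response is $(t_\epsilon,1)$. Hence
\[
d_\cH(P,Q)=\epsilon g_s(1)+O(\epsilon^2),\qquad A^{\NS}_r(h^*)=\frac{\alpha_D}{2}\epsilon+O(\epsilon^2).
\]
This matches~\eqref{eq:ns} for $r\le\beta$. For $r>\beta$, exchange $P$ and $Q$. The best response becomes $(-t_\epsilon,-1)$, the divergence is unchanged, and
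\[
A^{\NS}_r(h^*)=\Big(\frac1r-\frac{\alpha_D}2\Big)\epsilon+O(\epsilon^2)=\frac{\alpha_D}{2}\Big(\frac{2\beta}r-1\Big)\epsilon+O(\epsilon^2).
\]
This matches~\eqref{eq:ns} for $\beta<r<2\beta$. It is $O(\epsilon^2)$ for $r=2\beta$, and it is negative for $r>2\beta$ and small $\epsilon$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:plain}}\label{app:plain}
If $r\ge s$, then $g_r\ge g_s$, which proves the first statement. Now let $r<s$, and put $\Phi_p(z)=g_p(\tanh(z/2))$. We construct a finitely supported random variable $Y$ such that
\begin{equation}\label{eq:goal}
\E[\Phi_r(wY)]<0\quad\text{for every maximizer $w\in[-1,1]$ of }\E[\Phi_s(wY)].
\end{equation}

\noindent\textbf{Case 1:} $s\le0$. The derivative $\Phi_s'(z)=(2\sigma(z))^s\sigma(-z)$ is positive and strictly decreasing. For $B>0$, let $Y$ take the values $1$ and $-B$ with probabilities proportional to $B\Phi_s'(-B)$ and $\Phi_s'(1)$. Then $\E[\Phi_s(wY)]$ is strictly concave and stationary at $w=1$, so $w=1$ is the only maximizer. The value $\E[\Phi_r(Y)]$ is a positive multiple of
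\[
B\Phi_s'(-B)\Phi_r(1)+\Phi_s'(1)\Phi_r(-B).
\]
As $B\to\infty$, the first term is $O(Be^{|s|B})$. The second is negative and of order $e^{|r|B}$. Since $|r|>|s|$,~\eqref{eq:goal} holds for large $B$.

\smallskip\noindent\textbf{Case 2:} $0<s<1$. By concavity of $g_s$, the even function $H(z)=\Phi_s(z)+\Phi_s(-z)$ decreases on $[0,\infty)$ from $0$ to $-\eta$, where $\eta=(2-2^s)/s>0$. Since $0<\Phi_r(1)<\Phi_s(1)$, we can choose $a>0$ with
\[
a\Phi_r(1)<\eta<a\Phi_s(1).
\]
Let $Y$ take the values $1,B,-B$ with probabilities proportional to $a,1,1$. Every maximizer $w$ satisfies
\[
a\Phi_s(w)\ge a\Phi_s(w)+H(Bw)\ge a\Phi_s(1)+H(B)\ge a\Phi_s(1)-\eta>0 .
\]
So $w\ge\bar w$ for some $\bar w>0$ that does not depend on $B$. Using $\Phi_r\le\Phi_s$, we get
\[
(a+2)\,\E[\Phi_r(wY)]\le a\Phi_r(1)+H(B\bar w).
\]
As $B\to\infty$, the right side tends to $a\Phi_r(1)-\eta<0$. Hence~\eqref{eq:goal} holds for large $B$.

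\smallskip
Fix such a $Y$, and let $B_0=\max|Y|$. Choose $x_0\in\cX$ with $U\coloneqq\max_\omega f_\omega(x_0)\ge B_0$. Scaling $\mathbf w_k$ shows that $w=f_\omega(x_0)/U$ ranges over exactly $[-1,1]$. Let $P$ and $Q$ be the laws of $\max\{Y,0\}\,x_0/U$ and $\max\{-Y,0\}\,x_0/U$. Both are supported in $\cX$. Positive homogeneity and $\Phi_p(0)=0$ give
\[
A_p(\tanh(f_\omega/2))=\E[\Phi_p(wY)].
\]
By~\eqref{eq:goal}, every best response has $A_r(h^*)<0$. This also shows that $P\ne Q$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:general}}\label{app:general}
A maximizer over all discriminators on two points satisfies the hypotheses in (ii), so (ii) implies (i).

Assume (i), and let $F=ub_1+b_0$. Fix $t_-<0<t_+$ in $I$, and write $u_\pm=u(t_\pm)$. On two points, let $Q$ have masses
\[
\pi_-=\frac{u_+-1}{u_+-u_-},\qquad \pi_+=\frac{1-u_-}{u_+-u_-},
\]
and let $P$ have masses $u_\pm\pi_\pm$, which also sum to $1$. The derivative of $u_\pm a_1+a_0$ is $(u_\pm-u)a_1'$, so $h^*=(t_-,t_+)$ maximizes $A$. By (i), $\pi_-F(t_-)+\pi_+F(t_+)\ge0$, that is,
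\[
\frac{F(t_-)}{u(t_-)-1}\le\frac{F(t_+)}{u(t_+)-1}.
\]
Choose a real number $\zeta$ between the supremum of the left side and the infimum of the right side. Then $F\ge\zeta(u-1)$ on $I\setminus\{0\}$, and at $0$ by continuity.

Define $\psi=(b_1-\zeta)/a_1'$. If $h$ is as in (ii), compactness allows us to differentiate $A(h-\epsilon\psi(h))$ at $\epsilon=0$ under the expectations. This gives
\begin{align*}
0&\le\E_P[\psi(h)a_1'(h)]+\E_Q[\psi(h)a_0'(h)]\\
&=\E_P[b_1(h)]+\E_Q[\zeta(u(h)-1)-u(h)b_1(h)]\\
&\le\E_P[b_1(h)]+\E_Q[b_0(h)]=W(h),
\end{align*}
which proves (ii). \hfill$\square$

\section{Proof of Theorem~\ref{thm:est}}\label{app:est}
We use the following bound~\cite[Theorem~1]{golowich}. Consider real-valued networks of depth $j$ with entrywise, $1$-Lipschitz, positively homogeneous activations, Frobenius norm bounds $M_1,\dots,M_j$, and inputs of norm at most $B_x$. Their Rademacher complexity on $n$ points is at most $B_x(\prod_iM_i)(1+\sqrt{2j\log2})/\sqrt n$.

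After rescaling the activations, this applies to $\{f_\omega\}$ and to $\{f_\omega\circ G_\theta\}$. Both classes have depth at most $k+l$ and are bounded by $B$ in absolute value. Their complexities are at most $B(1+\sqrt{2(k+l)\log2})$ divided by $\sqrt n$ and by $\sqrt m$, respectively.

The integrands in $A_s$ have the form $K(\pm c\varphi(f))$, with $K$ and $\varphi$ as in Appendices~\ref{app:sat} and~\ref{app:cor}. The function $\varphi$ is $1$-Lipschitz. The supremum over $c\in[0,1]$ does not change the complexity of $\{\varphi(f)\}$, because this class contains $0$. By~\eqref{eq:Kprime}, $K$ is $L_B$-Lipschitz on $[-\varphi(B),\varphi(B)]$, where $L_B=((1+e^B)/2)^\beta$. By the contraction lemma, the integrands have complexity at most $L_B$ times that of the logits. They are also bounded by $L_BB$ in absolute value.

Symmetrization and McDiarmid's inequality now bound each one-sided uniform deviation for the real sample, with probability at least $1-\delta/4$, by
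\[
\frac{L_BB}{\sqrt n}\Big(2+2\sqrt{2(k+l)\log2}+\sqrt{2\log(4/\delta)}\Big).
\]
The same holds for the noise sample, with $m$ in place of $n$. Note that $2+2\sqrt{2(k+l)\log2}\le5\sqrt{k+l}$. Write $d(\theta)=d_\cH(P_r,P_{G_\theta})$ and $\hat d(\theta)=d_\cH(\hat P_r,\hat P_{G_\theta})$. A union bound over the four events gives $\sup_\theta|d(\theta)-\hat d(\theta)|\le\varepsilon$ with probability at least $1-\delta$.

Best responses exist because $(\omega,c)$ ranges over a compact set. On the event above, we apply~\eqref{eq:main} to the empirical measures and obtain, for every $\theta$,
\[
\lambda\big(d(\hat\theta)-\varepsilon\big)\le\lambda\hat d(\hat\theta)\le\hat J(\hat\theta)\le\hat J(\theta)+\eta\le\Lambda\hat d(\theta)+\eta\le\Lambda\big(d(\theta)+\varepsilon\big)+\eta .
\]
Dividing by $\lambda>0$ and taking the infimum over $\theta$ completes the proof. \hfill$\square$

\end{document}
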